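# Limits to Sharp Estimation of Partially Identified Discrete Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the binary response model with a median restriction and finitely supported regressors, the identified set can be estimated consistently at every parameter value. This includes the *ties*, where a choice probability equals one half. We show that this conclusion of Khan, Komarova and Nekipelov does not extend to countably infinite supports, and we determine how badly it can fail. For each number $K\ge3$ of coefficients, one of them normalized, we give a specification with two count regressors in which every estimator is inconsistent on a set of parameters of infinite $(K-2)$-dimensional Hausdorff measure, even with probit data. The dimension is exact, because in every countable design a simple estimator is consistent away from the ties. In our specification, an estimator that is consistent at almost every tie must fail on a set that, unlike the set of ties, is not even $\sigma$-finite for this measure. For a known support and unrestricted heteroskedasticity, we also characterize the sets of parameters on which consistency is attainable. These results cover infeasible random set quantiles as well as feasible estimators.

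**Key Words:** Maximum Score, Identified Set, Count Regressors, Random Set Quantile, Impossibility.

## 1 Introduction

When all regressors are discrete, the binary response model of Manski (1975, 1985) is generally only partially identified (Komarova (2013)). A support point whose choice probability differs from $1/2$ restricts the coefficients by an inequality. A support point whose choice probability equals $1/2$ restricts them by an equation, which the population maximum score criterion ignores. We call a parameter value at which such an equation holds a *tie*.

Khan, Komarova and Nekipelov (2024), henceforth KKN, call an estimator *sharp* if it converges to the identified set in Hausdorff distance. They show that maximum score is sharp away from ties. They then obtain sharpness on the whole parameter space, either by modifying the objective function or by taking a quantile of the random set of maximizers. Khan, Komarova and Nekipelov (2026) extend the quantile method to further models and prove consistency of a feasible version. KKN's assumptions require the regressors to be discrete, but their proofs use a finite support, and the limit theory of both papers rests on random sets with finitely many realizations.

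This paper asks whether sharpness survives when regressors, such as unbounded counts, take infinitely many values. One might expect so, since the identified set is the limit of the sets determined by finitely many support points. We obtain two main results.

The first is a lower bound. Let $V_1,V_2$ be independent Poisson variables, let $\epsilon$ be an independent standard normal error, and let
$$Y=\mathbf 1(c+\theta V_1^3-V_1^2V_2-\epsilon\ge0).$$
Every estimator of the semiparametric identified set is inconsistent on a set of values $(c,\theta)\in[0,1]^2$ of infinite length. An estimator that ignores ties fails on at most countably many line segments, so dimension one is the exact answer. An estimator that is sharp at almost every tie fails on a set that cannot be covered by countably many sets of finite length. Repairing the ties thus creates a larger exceptional set than the one it removes. Theorem 3.1 gives these results for every $K\ge3$.

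The second result applies to every known countable support, with unrestricted heteroskedasticity. Theorem 4.1 characterizes the sets of parameters on which some estimator is sharp, and Theorem 4.2 derives a geometric test. Sharpness on the whole parameter space is attainable when $K=2$, and when counts with full support enter linearly. It can be unattainable when a single count enters quadratically.

KKN also consider a local robustness criterion. Our lower bounds do not impose it, so giving up robustness does not avoid them.

Our work is connected to several literatures. The impossibility results of Leeb and Pötscher (2005), Hirano and Porter (2012) and Bertanha and Moreira (2020) concern uniform or local properties and are compatible with pointwise consistency. Here consistency fails at a fixed distribution. Our benchmark estimator uses slackness in the manner of Manski and Tamer (2002), Chernozhukov, Hong and Tamer (2007), Komarova (2013) and Blevins (2015).

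Topological criteria for consistency go back to Le Cam and Schwartz (1960) and were developed by Dembo and Peres (1994), Genin and Kelly (2017) and Boeken et al. (2026). The closest precedent for Theorem 3.1 is Cover's (1973) problem of deciding whether a mean is rational, and part (iii) adapts his construction. The category argument that we use is standard in this literature. Our contribution is to show that the identified set of Manski's model is subject to it, and to find the exact size of the exceptional set. The arithmetic step is related to Argentieri's (2020) theorem that two-sided Diophantine sets with exponent above $(3+\sqrt{17})/2$ have no isolated points for almost every constant. We need a one-sided statement with exponent 2 and prove it directly. The conditions in Section 4 adapt ideas from learning theory: Angluin's (1980) tell-tale sets, and the locally closed sets of de Brecht and Yamamoto (2010) and Genin and Kelly (2017).

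Section 2 sets up the model and the benchmark. Section 3 gives the lower bound and Section 4 the characterization. Section 5 discusses extensions, and Section 6 concludes. Proofs are in the Appendix.

## 2 Identification and Sharpness

Consider the model
$$Y=\mathbf 1(\widetilde X'\widetilde\alpha-\epsilon\ge0),\qquad \widetilde X\in\mathbb R^K.\tag{2.1}$$
One component of $\widetilde\alpha$ is normalized to 1, and $\alpha\in\mathbb R^{K-1}$ collects the others.

**Assumption 1.**

1. The observations $(y_i,\widetilde x_i)_{i=1}^n$ are i.i.d. draws from (2.1).
2. The parameter space $\mathcal A\subset\mathbb R^{K-1}$ is compact and convex.
3. $\widetilde X$ takes the distinct nonzero values $x_1,x_2,\ldots$ with probabilities $q_j>0$.
4. Given $\widetilde X=x_j$, the error has median zero and a positive density that is bounded away from zero near the origin. The bound and the neighborhood may depend on $j$.

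Write $\ell_j(\alpha)=x_j'\widetilde\alpha$ and $s_j(\alpha)=\operatorname{sign}\ell_j(\alpha)\in\{-1,0,1\}$. Let $p_j=P(Y=1\mid\widetilde X=x_j)$. We hold $(q_j)$ fixed, so the sequence $p=(p_j)$ determines the distribution $P_p$ of the data. The sequences that $\alpha$ can generate form the set
$$\Pi(\alpha)=\{p\in(0,1)^{\mathbb N}:\operatorname{sign}(p_j-1/2)=s_j(\alpha)\text{ for all }j\}.$$
Indeed, each such sequence is generated by normal errors with suitable conditional variances. The identified set when the true value is $\alpha$ is therefore
$$\mathcal A_0(\alpha)=\{\beta\in\mathcal A:s_j(\beta)=s_j(\alpha)\text{ for all }j\},\tag{2.2}$$
as in KKN. Its closure is
$$\Gamma(\alpha)=\{\beta\in\mathcal A:s_j(\beta)\in\{0,s_j(\alpha)\}\text{ for all }j\}.\tag{2.3}$$
To see this, note that the right side is closed and contains $\mathcal A_0(\alpha)$. If $\beta$ belongs to it, then $(1-\lambda)\beta+\lambda\alpha\in\mathcal A_0(\alpha)$ for $0<\lambda\le1$.

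Let $\Gamma_k(\alpha)$ impose the restrictions in (2.3) only for $j\le k$. These compact sets decrease to $\Gamma(\alpha)$, so they converge to it in the Hausdorff distance $d_H$.

Each set $H_j=\{\ell_j=0\}$ is a hyperplane or is empty. The set of ties is $\mathcal T=\mathcal A\cap\bigcup_jH_j$.

**Definition 1 (Procedures).** An *estimator* is a sequence of random closed subsets of $\mathbb R^{K-1}$ computed from the sample. It may use auxiliary randomization and knowledge of the distribution of $\widetilde X$. A *population quantile* is a sequence
$$\{u:P_p(u\in\widehat S_n)\ge\tau_n\},$$
where $\widehat S_n$ is an estimator and $\tau_n\in(0,1]$ are constants. A *procedure* is an estimator or a population quantile.

KKN's infeasible random set quantile estimator is the population quantile of the closed maximum score set. It depends on the true distribution, so a lower bound for estimators alone would not cover it.

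**Definition 2 (Sharpness).** A procedure $\widehat{\mathcal A}_n$ is *sharp at $(\alpha,p)$*, where $p\in\Pi(\alpha)$, if $d_H(\widehat{\mathcal A}_n,\mathcal A_0(\alpha))\to0$ in $P_p$-probability. The distance is infinite if $\widehat{\mathcal A}_n$ is empty. The procedure is *sharp at $\alpha$* if it is sharp at $(\alpha,p)$ for every $p\in\Pi(\alpha)$.

As a benchmark, we use only the inequalities that the sample establishes with a margin. Put $\nu_n=n^{-1/4}$ and
$$\hat g_j=\frac1n\sum_{i=1}^n(2y_i-1)\mathbf 1(\widetilde x_i=x_j),\qquad \hat s_j=\operatorname{sign}(\hat g_j)\,\mathbf 1(|\hat g_j|>\nu_n),$$
$$\widehat{\mathcal A}_{out}=\{\beta\in\mathcal A:\hat s_j\ell_j(\beta)\ge0\text{ for all }j\}.$$

**Proposition 2.1.** *Under Assumption 1, $\widehat{\mathcal A}_{out}$ is sharp at every $\alpha\in\mathcal A\setminus\mathcal T$.*

Let $\mathcal H^{K-2}$ denote $(K-2)$-dimensional Hausdorff measure, which is length when $K=3$. We call a set *$\sigma$-finite* if it is a countable union of sets of finite $\mathcal H^{K-2}$ measure. The set $\mathcal T$ is $\sigma$-finite, and so is the set on which the benchmark fails. With a finite support, KKN reduce the exceptional set to the empty set. We now ask how far it can be reduced in general.

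## 3 A Lower Bound with Probit Errors

**Definition 3 (Illustrative Design 1).** Let $K\ge3$. The covariates are a group label $G\in\{1,\ldots,K-2\}$ and counts $V_1,V_2\in\{0,1,\ldots\}$. Every triple of values has positive probability. The outcome is
$$Y=\mathbf 1(c_G+\theta V_1^3-V_1^2V_2-\epsilon\ge0),$$
with $\alpha=(c_1,\ldots,c_{K-2},\theta)\in\mathcal A=[0,1]^{K-1}$.

In this section procedures are judged only on probit data, $p_j=\Phi(\ell_j(\alpha))$. These data satisfy KKN's assumptions with a density bound common to all support points. The target remains the semiparametric identified set (2.2). The *failure set* $\mathcal E$ of a procedure is the set of $\alpha\in\mathcal A$ at which it is not sharp under probit errors.

**Theorem 3.1.** *Consider Illustrative Design 1 with probit errors.*

*(i) Every procedure has $\mathcal H^{K-2}(\mathcal E)=\infty$.*

*(ii) If a procedure has $\mathcal H^{K-2}(\mathcal E\cap\mathcal T)=0$, then $\mathcal E\setminus\mathcal T$ is not $\sigma$-finite.*

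*(iii) There is an estimator for which $\mathcal H^{K-2}(\mathcal E\cap\mathcal T)=0$ and $\mathcal E$ has Hausdorff dimension $K-2$.*

By part (i) and Proposition 2.1, the best attainable failure sets in this design are $\sigma$-finite and have infinite measure, and no countable design forces a failure set that is not $\sigma$-finite. Part (ii) gives the cost of sharpness at ties. Part (iii) shows that the hypothesis of (ii) can be met, and that its conclusion cannot be strengthened to a larger Hausdorff dimension.

To explain the result, define the *thresholds*
$$v_{a,b}(\theta)=a^3(b/a-\theta),\qquad a\ge1,\ b\ge0.$$
The index in group 1 at $(V_1,V_2)=(a,b)$ is $c_1-v_{a,b}(\theta)$. When $V_1=0$ it is $c_1$. Let
$$h(\theta)=\inf\{v_{a,b}(\theta):b/a>\theta\}$$
be the infimum of the positive thresholds. For $c\in(0,1)$, set
$$D_c=\{\theta\in[0,1]:h(\theta)\ge c\},\qquad T_c=\{\theta\in D_c\cap(0,1):c=v_{a,b}(\theta)\text{ for some }a,b\}.$$
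The set $D_c$ is closed, because having a threshold in $(0,c)$ is an open condition on $\theta$. On $D_c$, the identified set takes one of two very different forms.

**Lemma 3.2.** *Let $\alpha\in\mathcal A$ have $c_1=c\in(0,1)$ and $\theta\in D_c$. If $c$ is a threshold at $\theta$, every point of $\Gamma(\alpha)$ has first coordinate $c$. Otherwise, replacing the first coordinate of $\alpha$ by any number in $(0,c]$ gives a point of $\mathcal A_0(\alpha)$.*

**Lemma 3.3.** *For almost every $c\in(0,1)$, the set $T_c$ is nonempty and has no isolated points.*

For such $c$, the closure of $T_c$ is uncountable. On a countable dense subset of it, the sharp lower bound on the first intercept is $c$. At its other points the bound is $0$. A procedure that learns the first answer at a given slope and sample size gives the same answer at all sufficiently close slopes. Repeating this at larger and larger sample sizes produces slopes at which it is wrong infinitely often. This happens on almost every line parallel to the $\theta$-axis, which gives the measure bounds.

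**Remark.** The proof uses only the probability of one event at each sample size. It therefore also shows that the sharp lower bound on $c_1$, a scalar, has no pointwise consistent estimator. When $K=3$, it shows that there is no pointwise consistent test of point identification.

## 4 Sharp Estimation with Unknown Error Distribution

We now return to a general known support and require sharpness for every error distribution allowed by Assumption 1.

### 4.1 Attainable sets of sharpness

The data eventually confirm any strict inequality that holds, whereas an equation can only remain unrefuted. The following definition reflects this asymmetry.

**Definition 4.** A *region* is a subset of $\mathcal A$ defined by a finite, possibly empty, list of conditions $s_j(\beta)=\sigma$ with $\sigma\in\{-1,1\}$. A *block* is a region, called its leading region, from which an arbitrary family of regions has been removed.

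**Theorem 4.1.** *Suppose Assumption 1 holds, and let $S\subset\mathcal A$. The following are equivalent.*

*(a) Some estimator is sharp at every $\alpha\in S$.*

*(b) Some procedure is sharp at every $\alpha\in S$.*

*(c) For every $\delta>0$, the set $S$ is covered by countably many blocks $B$, each satisfying $d_H(\Gamma(\alpha),\Gamma(\beta))\le\delta$ for all $\alpha,\beta\in B\cap S$.*

Attainability thus depends on the support but not on the probabilities $q_j$. Moreover, a population quantile cannot be sharp on any set on which no feasible estimator is sharp. The estimator in the proof uses the support and is not meant as a computational proposal.

### 4.2 A geometric criterion

Call $\Gamma(\alpha)\setminus\mathcal A_0(\alpha)$ the *excluded boundary* of the identified set. By (2.3), each of its points lies on some $H_j$ that does not contain $\alpha$. Borrowing Angluin's term, we say that the identified set *has a tell-tale* if finitely many such hyperplanes cover its excluded boundary.

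**Theorem 4.2.** *Suppose Assumption 1 holds.*

*(i) Let a procedure be sharp at $\alpha$. Then the points of $\Gamma(\alpha)\setminus\mathcal A_0(\alpha)$ at which it is sharp lie on finitely many hyperplanes $H_j$ that do not contain $\alpha$.*

*(ii) Suppose that at most countably many distinct identified sets are not singletons. Then an estimator that is sharp on all of $\mathcal A$ exists if and only if every identified set has a tell-tale.*

**Corollary 4.3.** *Under Assumption 1, an estimator that is sharp on all of $\mathcal A$ exists if $K=2$, or if the support is $\{1\}\times\{0,1,\ldots\}^{K-1}$.*

The requirement $K\ge3$ in Theorem 3.1 is therefore necessary. The next design shows that one squared count can be enough to lose sharpness.

**Definition 5 (Illustrative Design 2).** Let $V$ have support $\{0,1,\ldots\}$, let $\mathcal A=[-2,2]^2$, and let
$$Y=\mathbf 1(1+\alpha_1V+\alpha_2V^2-\epsilon\ge0).$$

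The parameters whose index is always positive form one identified set $C$, which contains $[0,2]^2$. For an integer $a\ge1$, the index at $\beta_a=(-2/a,1/a^2)$ is $(1-V/a)^2$. Hence $\beta_a$ is in the excluded boundary of $C$ and lies only on the hyperplane corresponding to $V=a$. By Theorem 4.2(i), a procedure that is sharp at infinitely many $\beta_a$ is sharp at no point of $C$. Under unrestricted heteroskedasticity, sharpness at all ties can therefore cost an open set of parameter values.

The countability condition in Theorem 4.2(ii) cannot be dropped. In Design 1 with $K=3$, the slope is point identified. Every identified set is then a point or an interval, and so has a tell-tale. Yet by Theorem 3.1 no procedure is sharp everywhere.

## 5 Extensions

### 5.1 A common lower bound on the error densities

Suppose we add to Assumption 1 that, for some unknown $L,\eta>0$, all conditional densities are at least $L$ on $[-\eta,\eta]$. Probit errors satisfy this, so Theorem 3.1 still applies to the target (2.2). With an infinite support, however, the added restriction can shrink the identified set. Taking the smaller set as the target does not restore consistency.

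**Proposition 5.1.** *Let $Y=\mathbf 1(\alpha+X-\epsilon\ge0)$, with $\mathcal A=[0,1]$ and $X$ supported on $\{1/j:j\ge1\}$. In the model with an unknown common density bound, no estimator is Hausdorff consistent for that model's identified set at every data generating process.*

### 5.2 Static panel data model

In the two-period fixed effects model of Manski (1987), KKN characterize the identified set by the signs of $(x_{i2}-x_{i1})'\widetilde\alpha$. Let $X_{i1}=0$ and let $X_{i2}$ be the regressor vector of Design 1. Set the fixed effects to zero, and let the errors be i.i.d. logistic and independent of the regressors.

The identified sets are then those of Design 1, and the law of an observation is continuous in $\alpha$ in total variation. The proof of Theorem 3.1(i) and (ii) uses nothing else about the model, so both conclusions hold here as well.

## 6 Conclusions

With finitely many regressor values, inconsistency at ties is a defect of particular estimators, and KKN show how to remove it. With countably many values, some inconsistency can be unavoidable. It can always be confined to countably many hyperplanes, but in Design 1 it cannot be confined to a set of finite $(K-2)$-dimensional measure. In that design, removing it from the ties moves it to a larger set. Applications of sharp estimators to unbounded discrete regressors therefore need a condition on the specification, and Section 4 gives the exact one under unrestricted heteroskedasticity.

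## A Appendix

### A.1 Preliminary results and proofs in Section 2

For a procedure and a compact set $U$, define the capacity
$$\kappa_n(U;p)=P_p(\widehat{\mathcal A}_n\cap U\neq\emptyset).$$
For a population quantile it equals 0 or 1. Sharpness at $(\alpha,p)$ implies
$$\kappa_n(U;p)\to\begin{cases}0&\text{if }\Gamma(\alpha)\cap U=\emptyset,\\ 1&\text{if }\Gamma(\alpha)\text{ meets the interior of }U.\end{cases}\tag{A.1}$$

**Lemma A.1.** *Give $[0,1]^{\mathbb N}$ the product topology. The map $p\mapsto\kappa_n(U;p)$ is continuous for an estimator and upper semicontinuous for a population quantile.*

**Proof.** If $p^m\to p$, the total variation distance between the laws of the sample is at most $n\sum_jq_j|p^m_j-p_j|$, which tends to zero. This proves the first claim.

For the second, suppose that along a subsequence there are $u_m\in U$ with $P_{p^m}(u_m\in\widehat S_n)\ge\tau_n$. Pass to a further subsequence with $u_m\to u\in U$. The closed set $\widehat S_n$ contains $u$ whenever it contains $u_m$ for infinitely many $m$. Hence
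$$P_p(u\in\widehat S_n)\ge\limsup_mP_p(u_m\in\widehat S_n)\ge\tau_n,$$
where the last step uses convergence in total variation. Thus $\kappa_n(U;p)=1$. ∎

Next fix $(\alpha,p)$ and let $g_j=q_j(2p_j-1)$, which has sign $s_j(\alpha)$. We have $E\sum_j(\hat g_j-g_j)^2\le1/n$. By Markov's inequality, the event
$$\Omega_n=\{\sup\nolimits_j|\hat g_j-g_j|\le\nu_n\}$$
has probability at least $1-n^{-1/2}$. On $\Omega_n$,
$$\hat s_j\in\{0,s_j(\alpha)\}\text{ for all }j,\qquad \hat s_j=s_j(\alpha)\text{ whenever }|g_j|>2\nu_n.\tag{A.2}$$

**Proof of Proposition 2.1.** On $\Omega_n$, (A.2) gives $\Gamma(\alpha)\subset\widehat{\mathcal A}_{out}$. If $\alpha\notin\mathcal T$, all $g_j$ are nonzero. For fixed $k$ and large $n$, (A.2) then gives $\widehat{\mathcal A}_{out}\subset\Gamma_k(\alpha)$ on $\Omega_n$. The result follows because $\Gamma_k(\alpha)\to\Gamma(\alpha)$. ∎

### A.2 Proofs in Section 3

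**Proof of Lemma 3.2.** The slope is always point identified. Indeed, given two distinct slopes in $[0,1]$, choose $b/a$ strictly between them. At $(V_1,V_2)=(ka,kb)$, the two indices diverge to opposite infinities as $k\to\infty$.

If $c=v_{a,b}(\theta)$, the index in group 1 vanishes at $(a,b)$, and this determines the first intercept. Otherwise every threshold is either at most 0 or greater than $c$. Moving the first intercept within $(0,c]$ then changes no sign. ∎

**Proof of Lemma 3.3.** Write $\theta_{a,b}(c)=b/a-c/a^3$ for the solution of $v_{a,b}(\theta)=c$, and write $|\cdot|$ for the Lebesgue measure of a set. For $\theta\in(0,1)$, note that $h(\theta)\le v_{1,1}(\theta)<1$.

*Step 1. Let $r=b/a\in(0,1)$ be in lowest terms. Then $\theta_{a,b}(c)\in T_c$ for all $c\in(0,h(r)]$ outside a set of measure at most $1/a$.*

Take $c\in(0,h(r)]$ and put $\theta=\theta_{a,b}(c)$. Then $\theta\in(r-a^{-3},r)\subset(0,1)$. Thus $\theta\in T_c$ unless $v_{a',b'}(\theta)\in(0,c)$ for some pair $(a',b')$.

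If $b'/a'>r$, then $v_{a',b'}(\theta)>v_{a',b'}(r)\ge h(r)\ge c$. If $b'/a'=r$, then $a'\ge a$ and $v_{a',b'}(\theta)=(a'/a)^3c\ge c$. An offending pair must therefore satisfy $\theta<b'/a'<r$. This gives
$$\frac1{aa'}\le r-\frac{b'}{a'}<a^{-3},$$
so $a'>a^2$.

For each $a'$, at most $a'a^{-3}+1$ numerators put $b'/a'$ in $(r-a^{-3},r)$. Each pair can offend only when $\theta\in(b'/a'-a'^{-3},\,b'/a')$. Since $a\ge2$, the excluded values of $\theta$ have measure at most
$$\sum_{a'>a^2}(a'a^{-3}+1)a'^{-3}\le a^{-5}+\tfrac12a^{-4}\le a^{-4}.$$
Multiplying by $a^3$ gives the bound for $c$.

*Step 2. $T_c$ is nonempty for almost every $c$.*

Let $a\ge2$. A positive threshold at $1/a$ has the form $a'^2(ab'-a')/a$ with $ab'-a'\ge1$. If $a'\ge a$, it is at least 1. If $a'<a$, it is at least $a'(a-a')/a\ge1-1/a$. Hence $h(1/a)\ge1-1/a$. By Step 1, $T_c$ is nonempty outside a set of measure at most $2/a$. Let $a\to\infty$.

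*Step 3. For irrational $\theta\in(0,1)$, there are rationals $r_m\to\theta$ in $(0,1)$ with $h(r_m)\ge h(\theta)$. Their denominators in lowest terms tend to infinity.*

For large $m$, let $r_m$ be the largest fraction below $\theta$ with denominator at most $m$, and let $a\le m$ be its denominator in lowest terms. Then $r_m\to\theta$, and $a\to\infty$ because $\theta$ is irrational.

Consider $b'/a'>r_m$. If $a'\le m$, then $b'/a'>\theta$, so $v_{a',b'}(r_m)>v_{a',b'}(\theta)\ge h(\theta)$. If $a'>m$, then $v_{a',b'}(r_m)\ge a'^2/a>1>h(\theta)$.

*Step 4. $T_c$ has no isolated points for almost every $c$.*

Fix a pair $(a,b)$ and a rational $\delta>0$. Let $W$ be the Borel set of $c\in(0,1)$ such that $\theta_{a,b}(c)\in T_c$ and no other point of $T_c$ is at distance less than $\delta$ from it. There are countably many such sets, so it suffices to show that $|W|=0$.

Suppose that $|W|>0$. Choose an interval $J$ of length $\delta/2$ with $|W\cap J|>0$. Then choose an irrational $c_0\in W\cap J$ such that $W'=W\cap J\cap(0,c_0]$ has positive measure. The number $\theta_0=\theta_{a,b}(c_0)\in(0,1)$ is irrational, and $h(\theta_0)\ge c_0$. By Step 3, there is $r'=b'/a'\in(0,1)$ in lowest terms with
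$$h(r')\ge c_0,\qquad a'>a,\qquad 1/a'<|W'|,\qquad |r'-\theta_0|+a'^{-3}<\delta/2.$$
By Step 1, $\theta_{a',b'}(c)\in T_c$ for all $c$ in a subset of $W'$ of positive measure. For these $c$,
$$|\theta_{a',b'}(c)-\theta_{a,b}(c)|\le a'^{-3}+|r'-\theta_0|+|c-c_0|<\delta.$$
The two points coincide for at most one $c$, because $a'\ne a$. This contradicts the definition of $W$. ∎

**Proof of Theorem 3.1.** For $E\subset\mathcal A$ and $\mathbf c=(c_1,\ldots,c_{K-2})$, let $E_{\mathbf c}=\{\theta:(\mathbf c,\theta)\in E\}$. Eilenberg's inequality (Mattila (1995), Theorem 7.7), applied to the projection onto $\mathbf c$, states that for an arbitrary set $E$,
$$\int^*\#E_{\mathbf c}\,d\mathbf c\le C_K\,\mathcal H^{K-2}(E).\tag{A.3}$$
Here $\int^*$ is the upper Lebesgue integral and $C_K<\infty$. Consequently, almost every section of $E$ is empty if $E$ is null, finite if $E$ has finite measure, and countable if $E$ is $\sigma$-finite.

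Fix $\mathbf c$ such that $c=c_1$ satisfies the conclusion of Lemma 3.3.

*Claim. If $\mathcal E_{\mathbf c}\cap T_c$ is finite, then $\mathcal E_{\mathbf c}$ is uncountable.*

Let $F\subset D_c$ be the closure of $T_c$. It is nonempty and compact and has no isolated points. The set $T_c\setminus\mathcal E_{\mathbf c}$ is dense in $F$. Put
$$U=[-1,c/2]\times[-1,2]^{K-2},$$
and let $f_n(\theta)=\kappa_n(U;p)$, where $p$ is the probit sequence at $(\mathbf c,\theta)$. By Lemma A.1, $f_n$ is upper semicontinuous. By Lemma 3.2 and (A.1), $f_n\to0$ on $T_c\setminus\mathcal E_{\mathbf c}$. Therefore
$$O_N=\bigcup_{n\ge N}\{\theta\in F:f_n(\theta)<1/N\}$$
is open and dense in $F$ for every $N$. By Baire's theorem and the absence of isolated points, $\bigcap_NO_N$ is uncountable. On this set, $\liminf_nf_n=0$.

There are only countably many $\theta$ at which $c$ is a threshold. At every other $\theta\in F$, Lemma 3.2 shows that $\Gamma(\mathbf c,\theta)$ meets the interior of $U$, so sharpness would require $f_n(\theta)\to1$. All but countably many points of $\bigcap_NO_N$ thus belong to $\mathcal E_{\mathbf c}$. This proves the claim.

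*(i)* By the claim, $\mathcal E_{\mathbf c}$ is infinite for almost every $\mathbf c\in[0,1]^{K-2}$. Now apply (A.3).

*(ii)* By (A.3), $(\mathcal E\cap\mathcal T)_{\mathbf c}$ is empty for almost every $\mathbf c$. Since $T_{c_1}\subset\mathcal T_{\mathbf c}$, the claim shows that $(\mathcal E\setminus\mathcal T)_{\mathbf c}$ is uncountable for almost every $\mathbf c\in[0,1]^{K-2}$. Hence $\mathcal E\setminus\mathcal T$ is not $\sigma$-finite.

*(iii)* Under probit errors, inverting $\Phi$ at the cells with $V_1=0$ and at $(G,V_1,V_2)=(1,1,0)$ gives a root-$n$ consistent estimator $\hat\alpha$. We may therefore work on the event $\|\hat\alpha-\alpha\|\le\nu_n$.

The map $\Gamma$ is Borel, being the pointwise limit of the finitely valued Borel maps $\Gamma_k$. Apply Lusin's theorem on each $H_j\cap\mathcal A$. This gives nonempty compact sets $Q_1,Q_2,\ldots\subset\mathcal T$ that cover $\mathcal T$ up to an $\mathcal H^{K-2}$-null set. Each lies in one hyperplane, and the restriction of $\Gamma$ to each is continuous.

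Select the least $m$ such that $2^{-m}\ge\nu_n$ and $\operatorname{dist}(\hat\alpha,Q_m)\le\nu_n$. Report $\Gamma$ at a point of $Q_m$ nearest to $\hat\alpha$. If there is no such $m$, report $\widehat{\mathcal A}_{out}$. Any selected $m$ satisfies
$$\operatorname{dist}(\alpha,Q_m)\le2\nu_n\le2^{1-m}.$$

If $\alpha\in\bigcup_mQ_m$, the first $Q_m$ containing $\alpha$ is selected for large $n$. The nearest point is within $2\nu_n$ of $\alpha$, so the estimator is sharp.

Let $\mathcal N$ be the set of $\alpha\in\mathcal A$ with $\operatorname{dist}(\alpha,Q_m)\le2^{1-m}$ for infinitely many $m$. If $\alpha\notin\mathcal T\cup\mathcal N$, only finitely many $Q_m$ can ever be selected, and each is at positive distance from $\alpha$. None is selected for large $n$, and Proposition 2.1 gives sharpness.

Thus $\mathcal E\cap\mathcal T$ is null and $\mathcal E\setminus\mathcal T\subset\mathcal N$. The $2^{1-m}$-neighborhood of $Q_m$ is covered by $O(2^{m(K-2)})$ balls of radius $2^{-m}$. For every $t>K-2$ the series $\sum_m2^{m(K-2)}2^{-mt}$ converges, so $\mathcal H^t(\mathcal N)=0$. The dimension of $\mathcal E$ is therefore at most $K-2$, and part (i) gives equality. ∎

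### A.3 Proofs in Section 4

Fixing the first $k$ signs defines a block, which we call a *cylinder*. Its leading region imposes the nonzero signs, and the regions $\{s_j=1\}$ and $\{s_j=-1\}$ are removed for each zero sign. There are countably many cylinders.

**Proof of Theorem 4.1.** That (a) implies (b) is immediate.

*(b) implies (c).* Fix $\delta>0$ and $\alpha\in S$. Choose a finite set $Z\subset\mathbb Q^{K-1}$ with $d_H(Z,\Gamma(\alpha))<\delta/2$. Let $U_z$ be the closed ball of radius $\delta/2$ around $z$. By Lemma A.1, the sets
$$F_N(Z)=\{p\in[0,1]^{\mathbb N}:\kappa_n(U_z;p)\ge1/2\text{ for all }z\in Z,\ n\ge N\}$$
are closed. By (A.1), they cover $\Pi(\alpha)$ as $N$ varies.

The set $\Pi(\alpha)$ is a countable product of open intervals and points, so it is completely metrizable. By Baire's theorem, some $F_N(Z)$ contains a nonempty relatively open subset of it. Hence there are $k$ and a rational vector $r\in(0,1)^k$, with $\operatorname{sign}(r_j-1/2)=s_j(\alpha)$, such that
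$$\text{every }p\in\Pi(\alpha)\text{ that begins with }r\text{ belongs to }F_N(Z).\tag{A.4}$$
By lengthening $r$, we may also assume that $d_H(Z,\Gamma_k(\alpha))<\delta/2$. Give $\alpha$ the label $(Z,N,r)$. There are countably many labels.

Fix a label that is used, and let $S'$ be the set of points of $S$ that carry it. They all lie in one cylinder of length $k$. Let $B$ be this cylinder with every region that misses $S'$ removed. Then $B$ is a block containing $S'$. It suffices to show that $d_H(\Gamma(\beta),Z)\le\delta/2$ for every $\beta\in B\cap S$.

Choose $p\in\Pi(\beta)$ beginning with $r$. For $m\ge k$, consider the region defined by the nonzero signs among $s_1(\beta),\ldots,s_m(\beta)$. It contains $\beta$, so it was not removed, and it contains some $\alpha_m\in S'$. For each $j\le m$, either $s_j(\alpha_m)=s_j(\beta)$ or $p_j=1/2$. The first alternative holds for all $j\le k$. We can therefore choose $p^m\in\Pi(\alpha_m)$ beginning with $r$ and satisfying $|p^m_j-p_j|<1/m$ for $j\le m$.

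By (A.4), $p^m\in F_N(Z)$. Since $p^m\to p$, also $p\in F_N(Z)$. Sharpness at $(\beta,p)$ and (A.1) imply that $\Gamma(\beta)$ meets every $U_z$. Finally,
$$\Gamma(\beta)\subset\Gamma_k(\beta)=\Gamma_k(\alpha_m)\subset\bigcup_{z\in Z}U_z.$$
These two facts give $d_H(\Gamma(\beta),Z)\le\delta/2$.

*(c) implies (a).* For each $k\ge1$, list the blocks $B_{k,1},B_{k,2},\ldots$ given by (c) for $\delta=2^{-k}$, discarding those that miss $S$. Choose $\alpha_{k,i}\in B_{k,i}\cap S$, and fix a representation of each block.

Call a region *confirmed* if $\hat s_j=\sigma$ for every condition $s_j=\sigma$ in its list. Call a block *accepted* if its leading region is confirmed and none of its removed regions is. Put $\widehat C_k=\Gamma(\alpha_{k,i})$ for the first accepted $B_{k,i}$, and put $\widehat C_k=\mathcal A$ if none is accepted.

Let the true value be $\alpha\in S$, fix $p\in\Pi(\alpha)$, and work on $\Omega_n$. By (A.2), every confirmed region contains $\alpha$, and any fixed region containing $\alpha$ is confirmed for large $n$. So for large $n$, a fixed block is accepted if and only if it contains $\alpha$. For fixed $k$, the first accepted block is then eventually the first one containing $\alpha$. This gives
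$$d_H(\widehat C_k,\Gamma(\alpha))\le2^{-k}\quad\text{on }\Omega_n\text{ for all large }n.\tag{A.5}$$

Let $\hat k$ be the largest $k\le n$ such that $d_H(\widehat C_k,\widehat C_m)\le2^{1-m}$ for all $m\le k$, and report $\widehat C_{\hat k}$. By (A.5), any fixed $m$ is an eligible value of $k$ for large $n$. Then $\hat k\ge m$, and
$$d_H(\widehat C_{\hat k},\Gamma(\alpha))\le2^{1-m}+2^{-m}.$$
Since $m$ is arbitrary and $P_p(\Omega_n)\to1$, the estimator is sharp at $(\alpha,p)$. ∎

**Proof of Theorem 4.2.** *(i)* We may assume that the excluded boundary is nonempty, so $\Gamma(\alpha)$ is not a point. Let $\rho>0$ be the distance from some relative interior point of $\Gamma(\alpha)$ to its relative boundary.

If $\beta$ is in the excluded boundary, then $\ell_j(\beta)=0\ne\ell_j(\alpha)$ for some $j$, and $\Gamma(\beta)\subset\Gamma(\alpha)\cap H_j$. On $\Gamma(\alpha)$, the affine function $\ell_j$ neither changes sign nor vanishes identically. Its zeros there lie in the relative boundary, so $d_H(\Gamma(\alpha),\Gamma(\beta))\ge\rho$.

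Let $S$ be the set on which the procedure is sharp. Take a block $B\ni\alpha$ from Theorem 4.1(c) with $\delta<\rho$. Its leading region involves finitely many $H_j$, none of which contains $\alpha$. Suppose that $\beta$ is in the excluded boundary and lies on none of them. By (2.3), $\beta$ belongs to the leading region. Also by (2.3), every region containing $\beta$ contains $\alpha$, and so was not removed. Hence $\beta\in B$. Since $\rho>\delta$, it follows that $\beta\notin S$.

*(ii)* Necessity follows from (i). For sufficiency, we verify Theorem 4.1(c) with $S=\mathcal A$.

An identified set $\mathcal A_0(\alpha)$ with a tell-tale is itself a block. Its leading region imposes $s_j=s_j(\alpha)$ for the hyperplanes of the tell-tale. The removed regions are all $\{s_j=\sigma\}$ with $\sigma\in\{-1,1\}$ and $\sigma\ne s_j(\alpha)$. The map $\Gamma$ is constant on this block, and countably many such blocks cover the non-singleton identified sets.

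If $\mathcal A_0(\alpha)$ is a singleton, choose $k$ such that $\Gamma_k(\alpha)$ has diameter at most $\delta$. For every $\beta$ in the cylinder of length $k$ containing $\alpha$, we have $\Gamma(\beta)\subset\Gamma_k(\alpha)$. This cylinder therefore meets the requirement in (c). ∎

**Proof of Corollary 4.3.** We check the conditions of Theorem 4.2(ii). An identified set contained in a line has at most two excluded boundary points, so it has a tell-tale. When $K=2$, the identified sets are disjoint intervals, and only countably many are nondegenerate. This proves the first case.

In the second case, write the index as $c+\gamma'v$, with $v\in\{0,1,\ldots\}^{K-1}$.

*Suppose $\gamma$ has entries of both signs.* Let $(\bar c,\bar\gamma)$ generate the same signs. Taking large multiples of $v$ shows that $\gamma'v>0$ implies $\bar\gamma'v\ge0$, and that $\gamma'v<0$ implies $\bar\gamma'v\le0$. By scaling and density, these implications hold on the open positive orthant. The hyperplane $\gamma'v=0$ meets that orthant, so $\bar\gamma=\lambda\gamma$ with $\lambda\ge0$. The index takes both signs, so $\lambda>0$. After normalization, the identified set therefore lies in a line and has a tell-tale.

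If $\gamma$ is not proportional to an integer vector, two of its entries have opposite signs and an irrational ratio. The values $\gamma'v$ are then dense in $\mathbb R$, so $\bar c=\lambda c$ and the identified set is a singleton. Otherwise, rescale $(c,\gamma)$ so that $\gamma$ is an integer vector. The signs depend only on $\gamma$ and the position of $c$ relative to the integers, which leaves countably many identified sets.

*Suppose $\gamma$ does not have entries of both signs.* Reversing all signs if necessary, assume that $\gamma\ge0$ and that either $c>0$ or $I=\{i:\gamma_i>0\}$ is nonempty. Let $(\bar c,\bar\gamma)$ correspond to a point of $\Gamma(\alpha)$.

If $c>0$, all signs are positive, which describes a single identified set. We have $\bar\gamma\ge0$, so the hyperplane for $v=0$ is a tell-tale.

If $c\le0$, choose an integer $R$ such that the index is positive whenever $v_i\ge R$ for some $i\in I$. Fix $i_0\in I$. Positivity at $Re_{i_0}+ke_i$ for all $k$ gives $\bar\gamma_i\ge0$ for every $i$. For $i\notin I$, nonpositivity at $ke_i$ gives $\bar\gamma_i=0$. If the two indices have the same signs on the box $\{0,\ldots,R\}^{K-1}$, monotonicity then shows that they have the same signs everywhere. The points of the box at which $c+\gamma'v\ne0$ thus provide a tell-tale. The identified set is determined by $I$, $R$ and the signs on the box, so there are countably many such sets. ∎

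### A.4 Proofs in Section 5

**Proof of Proposition 5.1.** For $w\in(0,1)^{\mathbb N}$, take $\alpha=0$. Given $X=1/j$, let $\epsilon$ be an equal mixture of $N(0,1)$ and $N(0,(jw_j)^{-2})$. The common density bound holds, and
$$p_j(w)=\tfrac12\Phi(1/j)+\tfrac12\Phi(w_j).$$

If $\liminf_jw_j=0$, the identified set is $\{0\}$. Indeed, any $\alpha>0$ would force $p_j\ge1/2+L\min(\alpha,\eta)$ for all $j$ and some $L,\eta>0$.

If $\inf_jw_j>0$, the identified set contains 1. In this case the $p_j$ lie in a compact subinterval of $(1/2,1)$. For small $\lambda>0$, the numbers
$$\frac{p_j-\lambda\Phi(1+1/j)}{1-\lambda}$$
all lie in $(1/2,1)$, so they equal $\Phi((1+1/j)/\sigma_j)$ for some $\sigma_j>0$. The mixtures $\lambda N(0,1)+(1-\lambda)N(0,\sigma_j^2)$ satisfy a common density bound and generate $p$ at $\alpha=1$.

Suppose that an estimator is consistent for every $w$, and put $f_n(w)=\kappa_n([1/2,2];p(w))$. This function is continuous by Lemma A.1. It tends to 1 on the dense set $\{\inf_jw_j>0\}$, so $\{w:f_n(w)>1/2\text{ for infinitely many }n\}$ is a dense $G_\delta$. The set $\{\liminf_jw_j=0\}$ is also a dense $G_\delta$, and $f_n\to0$ on it. By Baire's theorem the two sets intersect, which is a contradiction. ∎
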